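# The price of recursive regression estimation under strongly mixing Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function of Hölder smoothness $\beta$ on $[0,1]^d$ is observed at independent uniform design points, with stationary, strongly mixing Gaussian errors of known spectrum. A derivative at a point, or the centred value there, is to be estimated recursively with $S$ bits of memory. The cost of recursiveness is shown to depend on one integer $r$, the largest multiplicity of a unit root in the error spectrum. If $r=0$, a polylogarithmic memory attains the optimal nonrecursive exponent of convergence. If $r\ge1$, which can happen for one-dependent errors, every estimator with $n^{o(1)}$ bits loses a power of $n$. For $r\ge1$ and $\beta\ge rd$, the minimax mean squared error is determined for all $S\ge\log^3n$, up to a factor $n^{o(1)}$ that is polylogarithmic for ARMA errors. In this case $n^{rd/(\beta+rd)+o(1)}$ bits are necessary and sufficient to attain the nonrecursive exponent. For $\beta<rd$, the minimax error is determined for small and for large memories.

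**Key Words:** Local polynomial fitting, memory constraints, minimax rates, recursive estimation, strongly mixing processes.

**AMS subject classification:** 62G08, 62L12, 62M10, 68Q17.

## 1 Introduction

Local polynomial fitting is a standard way of estimating a regression function and its derivatives, and weak dependence does not change its first-order behaviour (Masry and Fan, 1997). Vilar-Fernández and Vilar-Fernández (2000) studied a recursive version, which keeps a fixed number of quantities and revises them after each observation. Under strong mixing, they found that it has a larger mean squared error than the nonrecursive fit but the same rate. For independent data this rate is optimal (Stone, 1980), so recursiveness costs at most a constant. That constant has been studied by Hall and Patil (1994), Kong and Xia (2019) and Yang and Yao (2021).

These works compare particular estimators. The question behind them is whether, under dependence, the best recursive estimator keeps up with the best nonrecursive one. Earlier results suggest that it does. Prewhitening invertible error processes improves only constants (Xiao *et al.*, 2003; Linton and Mammen, 2008). Yang (2001) showed that dependent Gaussian errors affect the minimax rate under a random design only through the estimation of an overall level. His conditions, however, exclude the spectral zeros considered below.

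We show that the answer is negative in general. We work in the model of the simulation study of Vilar-Fernández and Vilar-Fernández (2000), with an independent uniform design, and replace their AR(1) errors by an arbitrary strongly mixing Gaussian sequence. Within this class we decide exactly when recursiveness costs a power of $n$. For sufficiently smooth regression functions we find that power for every amount of memory from $\log^3n$ bits upwards.

For example, let $d=1$, let $m''$ be bounded and let $\varepsilon_t=e_t+e_{t-1}$, with $e_t$ independent standard normal. Up to logarithms, the minimax mean squared error for $m'(x_0)$ with $S\ge\log^3n$ bits is
$$
\max\{(nS^2)^{-2/5},\;n^{-2/3}\}.
$$
Thus the exponent $2/5$ of recursive local linear fitting cannot be improved with any fixed number of registers of polylogarithmic length, although a nonrecursive estimator reaches $2/3$.

The main result is the lower bound, which allows arbitrary updating rules. The memory bounds of Zhang and Simon (2021) and Quan and Lin (2022) concern independent data and a whole curve, so the answer itself is large. Here the answer is a single number, and the need for memory is created by the dependence. Closer in spirit are the bounds for almost noiseless linear regression of Sharan *et al.* (2019) and OpenAI (2026), and the bounds on the Fisher information of a finite state of Wu *et al.* (2026). These also concern independent observations. One step of our proof draws nearly orthogonal vectors from a large set. That idea comes from the proofs by Vidick (2012) and Sherstov (2012) of the gap-Hamming theorem of Chakrabarti and Regev (2012).

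Section 2 defines the class of recursive estimators and two algorithms in it. Section 3 bounds their mean squared errors. Section 4 gives the lower bound and its consequences, and Section 5 treats some examples. The proofs are in the appendix.

## 2 Recursive estimation with a finite memory

Consider the model
$$
Y_t=m(X_t)+\varepsilon_t,\qquad t=1,\dots,n, \tag{2.1}
$$
with $X_t\in[0,1]^d$. For a function $u$ on $[0,1]^d$, write $u^\circ=u-\int u$, and let $\|u\|$ be its $L^2$ norm. Fix $\beta>0$, put $p=\lceil\beta\rceil-1$, and fix an interior point $x_0$ and a multi-index $\nu$ with $|\nu|\le p$. The quantity to be estimated is
$$
m_\nu=\partial^\nu m^\circ(x_0).
$$
For $\nu\neq0$ this is a derivative of $m$. For $\nu=0$ the centring separates off the parametric problem of estimating $\int m$.

A *recursive estimator with $S$ bits* has a fixed initial state $M_0$ and the form
$$
M_t=F_t(M_{t-1},X_t,Y_t)\in\{0,1\}^S,\qquad \widehat m_\nu=F_{n+1}(M_n). \tag{2.2}
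$$
The measurable maps $F_t$ are arbitrary. They may depend on $n$, on $\beta$, on the law of the errors and on an independent random seed, none of which is charged to the memory. The value $S=\infty$ stands for the class of all estimators.

Both algorithms below aggregate consecutive observations. Let $w\in\mathbb R^\ell$ satisfy $\sum w_i=0$ and $\sum w_i^2=1$. For a block $b=\{t+1,\dots,t+\ell\}$, put
$$
[Y]_b=\sum_{i=1}^\ell w_iY_{t+i},\qquad [u]_b=\sum_{i=1}^\ell w_i\,u(X_{t+i}),
$$
and define $[\varepsilon]_b$ in the same way. Given a pilot function $\widetilde m$ and $B$ disjoint blocks, we estimate $\int u\,m^\circ$ by
$$
A(u)=\int u^\circ\widetilde m+\frac1B\sum_b[u]_b\big([Y]_b-[\widetilde m]_b\big). \tag{2.3}
$$
The weights will nearly cancel the errors. As in prewhitening, the pilot removes the contribution of $m$ at the other design points of the block.

Let $Q$ be the cube of side $h$ centred at $x_0$. Let $W$ be the equivalent kernel of the local polynomial fit on $Q$. That is, $W$ vanishes outside $Q$, is a polynomial of degree at most $p$ on $Q$, and satisfies $\int WP=\partial^\nu P(x_0)$ for all polynomials $P$ of degree at most $p$. Let $K_D(x,x')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $p$ on a regular partition of $[0,1]^d$ into $D$ cubes.

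**Algorithm I (stored pilot).**

1. Start from $\widetilde m=0$.
2. In each of $O(\log n)$ stages, read $O(D)$ new blocks and replace $\widetilde m(x)$ by $A(K_D(x,\cdot))$.
3. Compute $A(W)$ from the remaining blocks and return it.

Only running sums are needed, so $O(D)$ registers suffice, however long the blocks are.

**Algorithm II (deferred pilot).** Divide the sample into cycles of $2J$ blocks. In each cycle proceed as follows.

1. Among the first $J$ blocks, find the first block $b$ with a design point in $Q$. Store its design points, $[W]_b$ and $[Y]_b$.
2. From the last $J\ell$ observations define $\widetilde m(x)=A(K_D(x,\cdot))$, using blocks of length two and the zero pilot. Do not store this function. Accumulate only $\int W^\circ\widetilde m$ and $[\widetilde m]_b$.
3. With $J_0=\sum_{j=0}^{J-1}(1-h^d)^{j\ell}$, form
$$
\int W^\circ\widetilde m+J_0^{-1}[W]_b\big([Y]_b-[\widetilde m]_b\big), \tag{2.4}
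$$
omitting the second term if no block was found.

Return the average of (2.4) over the cycles. This takes $O(\ell)$ registers, however large $D$ is.

## 3 Mean squared error

The following assumptions are used throughout.

**(A1)** The $X_t$ are independent and uniform on $[0,1]^d$, and are independent of the errors.

**(A2)** The errors form a centred, stationary, strongly mixing Gaussian sequence with positive variance.

**(A3)** The function $m$ belongs to the Hölder ball $\mathcal F$: its derivatives of order at most $p$ are bounded by one, and those of order $p$ are Hölder continuous with exponent $\beta-p$ and constant one.

No mixing rate is required. By Kolmogorov and Rozanov (1960), Helson and Sarason (1967) and Sarason (1972), (A2) implies that the errors have a spectral density of the form
$$
f(\lambda)=|\Theta(e^{i\lambda})|^2\exp\{u(\lambda)+\tilde v(\lambda)\}. \tag{3.1}
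$$
Here $\Theta(z)=\sum_{j=0}^q\theta_jz^j$ is a monic polynomial with all its roots on the unit circle, $u$ and $v$ are real continuous functions on the circle, and $\tilde v$ is the conjugate function of $v$.

Let $r$ be the largest multiplicity of a root of $\Theta$, with $r=0$ if $\Theta=1$. For an ARMA process, $r$ is the largest multiplicity of a root of modulus one of the moving average polynomial.

Let $\Gamma_N$ be the covariance matrix of $N$ consecutive errors. Let $T_N$ be the corresponding matrix for $\sum_j\theta_je_{t-j}$, where the $e_t$ are independent standard normal.

**Lemma 3.1.** *Under* (A2), *the polynomial $\Theta$ is unique and real. There are integers $\Lambda=\Lambda_n\ge\log^2n$ with $\Lambda=n^{o(1)}$ such that*
$$
\Lambda^{-1}T_N\preceq\Gamma_N\preceq\Lambda T_N\qquad\text{for all }N\le2n. \tag{3.2}
$$
*For ARMA errors one can take $\Lambda=\lceil\log^2n\rceil$ for large $n$.*

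Define the minimax risk
$$
R_n(S)=\inf_{\widehat m_\nu}\ \sup_{m\in\mathcal F}E(\widehat m_\nu-m_\nu)^2,
$$
where the infimum is over the estimators (2.2). Put $\alpha=2(\beta-|\nu|)/(2\beta+d)$, so that $n^{-\alpha}$ is the classical rate. For $r\ge1$, also put
$$
\rho_n(\ell)=(n\ell^{2r-1})^{-\alpha},\qquad \ell_n^*=n^{\beta/(\beta+rd)},\qquad \kappa=\frac{\beta d}{r(2\beta+d)^2}.
$$
The letters $c$ and $C$ denote positive constants that do not depend on $n$, $S$ or $m$. The same is true of the threshold implicit in "large $n$".

**Theorem 3.1.** *Assume* (A1)–(A3). *Let $n$ be large and $S\ge\log^3n$.*

(i) *If $r=0$, then $R_n(S)\le\Lambda^Cn^{-\alpha}$.*

(ii) *If $r\ge1$, Algorithms* I *and* II *give, respectively,*
$$
R_n(S)\le\Lambda^C\rho_n\big(\min\{S^{\beta/(rd)},\ell_n^*\}\big)
\qquad\text{and}\qquad
R_n(S)\le\Lambda^C\rho_n\big(\min\{S,n^\kappa\}\big).
$$

The form of $\rho_n$ has a simple explanation. Aggregation divides the sample size by $\ell$ and the error variance by $\ell^{2r}$. This multiplies the effective sample size by $\ell^{2r-1}$, provided that the pilot has accuracy $\ell^{-r}$. A pilot of that accuracy can be stored in about $\ell^{rd/\beta}$ registers. Alternatively, one can store the $\ell$ points at which it is needed and learn it afterwards.

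## 4 The price of recursiveness

The next theorem shows that no updating rule can obtain this gain with essentially less memory than the cheaper of the two devices requires. For $r\ge1$, put
$$
\gamma=\max\{1,\beta/(rd)\}.
$$

**Theorem 4.1.** *Assume* (A1)–(A3). *Let $n$ be large and $1\le S\le\infty$.*

(i) *If $r=0$, then $R_n(S)\ge\Lambda^{-C}n^{-\alpha}$.*

(ii) *If $r\ge1$, then*
$$
R_n(S)\ge\Lambda^{-C}\rho_n\big(\min\{S^\gamma,\ell_n^*\}\big).
$$

The following corollaries are obtained by comparing the two theorems, using $\kappa\le\beta/(\beta+rd)$.

**Corollary 4.1.** *Assume* (A1)–(A3), *$r\ge1$ and $S\ge\log^3n$. Suppose that $\beta\ge rd$, or that $S\le n^\kappa$, or that $S\ge n^{rd/(\beta+rd)}$. Then, within a factor $\Lambda^C$,*
$$
R_n(S)\ \text{ equals }\ \Big(n\,\min\{S^{\gamma},\,n^{\beta/(\beta+rd)}\}^{2r-1}\Big)^{-\frac{2(\beta-|\nu|)}{2\beta+d}}. \tag{4.1}
$$
*In particular, if $\beta\ge rd$, then $R_n(S)=n^{o(1)}R_n(\infty)$ if and only if $S\ge n^{rd/(\beta+rd)-o(1)}$.*

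**Corollary 4.2.** *Assume* (A1)–(A3), *with any $\beta$ and $d$, and let $\log^3n\le S=n^{o(1)}$. Then $R_n(S)=n^{-\alpha+o(1)}$, and*
$$
\frac{R_n(S)}{R_n(\infty)}=
\begin{cases}
n^{o(1)},& r=0,\\
n^{\alpha(2r-1)\beta/(\beta+rd)+o(1)},& r\ge1.
\end{cases}
$$

For $d=1$ and $\beta=p+1$, the rate $n^{-\alpha}$ is the one obtained by balancing the bias and variance expressions of Vilar-Fernández and Vilar-Fernández (2000). Their exponent is therefore the best possible with a subpolynomial memory, for every error law in (A2). It is the best possible among all estimators exactly when $r=0$.

The functions used in the proof of Theorem 4.1 integrate to zero, so the lower bounds for $\nu=0$ also hold for $m(x_0)$ itself. Adding the sample mean to our estimators gives the upper bounds for $m(x_0)$, with an extra term $C\Lambda/n$.

The idea of the lower bound is as follows. Far from $x_0$ we add to $m$ a small random function with somewhat more than $S$ coefficients. Along the few directions in a block where the errors nearly cancel, this function contributes inner products between its coefficients and vectors determined by the design. A memory of $S$ bits can carry neither the coefficients into a stretch of data nor those vectors out of it. We deduce that the transition probabilities of the memory are almost band-limited functions of a shift in these directions. Bernstein's inequality then limits the information that they contain.

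## 5 Examples

Table 1 gives the rates for estimating $m'(x_0)$ when $d=1$ and $\beta=2$, which is the setting of local linear fitting. Logarithmic factors are omitted. The risks for the centred value of $m$ are the squares of those shown.

| Errors | $r$ | Risk up to the critical memory | Critical memory | Nonrecursive risk |
|---|---|---|---|---|
| AR(1) | 0 | $n^{-2/5}$ | polylogarithmic | $n^{-2/5}$ |
| $e_t\pm e_{t-1}$ | 1 | $(nS^2)^{-2/5}$ | $n^{1/3}$ | $n^{-2/3}$ |
| $e_t\pm2e_{t-1}+e_{t-2}$ | 2 | $(nS^3)^{-2/5}$ | $n^{1/2}$ | $n^{-1}$ |

*Table 1: Minimax mean squared error for $m'(x_0)$ with $S\ge\log^3n$ bits.*

Errors of the form $e_t-e_{t-1}$ arise when the responses are differences of noisy readings of a cumulative total. In the last two rows the mixing coefficients vanish beyond lags one and two, so fast mixing does not make recursiveness cheap.

One range is not settled here. If $\beta<rd$ and $n^\kappa<S<n^{rd/(\beta+rd)}$, Theorems 3.1 and 4.1 still apply, but their bounds need not agree.

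## Appendix: proofs

A quantity is called *negligible* if it is at most $e^{-c\Lambda}$ for large $n$. Since $\Lambda\ge\log^2n$, it stays negligible after multiplication by any fixed power of $n$. The Euclidean norm is written $|\cdot|$.

### A.1 The covariance matrices

*Proof of Lemma 3.1.* Put $f_0=\exp(u+\tilde v)$. Since $v$ is continuous, both $f_0$ and $1/f_0$ belong to $L^k$ for every $k<\infty$ (Zygmund, 1959, Chapter VII, Theorem 2.11). If $\Theta_1$ and $\Theta_2$ both give a representation (3.1), then $|\Theta_1/\Theta_2|^{2}$ and its reciprocal are integrable, so $\Theta_1=\Theta_2$. Since $f$ is even, $\Theta$ is real.

For $x\in\mathbb R^N$, let $P(\lambda)=\Theta(e^{i\lambda})\sum_t x_te^{it\lambda}$. With normalized measure on the circle,
$$
x^\top T_Nx=\int|P|^2,\qquad x^\top\Gamma_Nx=\int|P|^2f_0,\qquad \sup|P|^2\le(N+q)\int|P|^2.
$$
Hölder's inequality gives
$$
\int|P|^2f_0^{\pm1}\le\|f_0^{\pm1}\|_{L^k}(N+q)^{1/k}\int|P|^2.
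$$
Moreover $(\int|P|^2)^2\le\int|P|^2f_0\int|P|^2f_0^{-1}$. Since $k$ is arbitrary, (3.2) follows with $\Lambda=n^{o(1)}$. For ARMA errors, $f_0$ and $1/f_0$ are bounded. ∎

We shall also need the classical fact that, for $r\ge1$, the $j$-th smallest eigenvalue of $T_N$ satisfies
$$
\lambda_j(T_N)\ge c\,(j/N)^{2r}. \tag{A.1}
$$
To see this, take orthonormal eigenvectors for the $j$ smallest eigenvalues. The sum of the squared moduli of their Fourier transforms is at most $N$ and has integral $j$. At least half of this integral comes from frequencies at distance at least $\pi j/(2qN)$ from the zeros of $\Theta(e^{i\lambda})$. There $|\Theta|^2\ge c(j/N)^{2r}$. Hence $j\lambda_j\ge\sum_{i\le j}\lambda_i\ge cj(j/N)^{2r}$.

### A.2 Proof of Theorem 3.1

STEP 1: For every even $\ell\le n$, the weights can be chosen so that
$$
E[\varepsilon]_b^2\le C\Lambda\ell^{-2r}. \tag{A.2}
$$

This is immediate from (3.2) if $r=0$ or if $\ell$ is bounded. Otherwise, let $e^{i\lambda_0}$ be a root of multiplicity $r$. Let $\chi\ne0$ be a smooth function supported in $(0,1)$, and put $x_t=\chi(2t/\ell)\cos(t\lambda_0)$. Then $|x|^2\asymp\ell$.

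Since $\sum_j\theta_jj^ke^{ij\lambda_0}=0$ for $k<r$, Taylor's formula gives $\sum_j\theta_jx_{t+j}=O(\ell^{-r})$. Thus $x^\top T_{\ell/2}\,x\le C\ell^{1-2r}$. Take for $w$ the concatenation $(x,-x)$, normalized to unit length.

STEP 2: Suppose that $\widetilde m$ is computed from observations outside the $B$ blocks in (2.3). Put $g=m-\widetilde m$ and $\mathcal E=\sup_xE\,g^\circ(x)^2$. We prove that
$$
E\Big(A(u)-\int u\,m^\circ\Big)^2\le \frac{C\|u\|^2}{B}\big(\mathcal E+\Lambda\ell^{-2r}\big). \tag{A.3}
$$

Condition on all the errors and on the design outside these blocks. Since $\sum w_i=0$, we have $[u]_b=[u^\circ]_b$ and $[g]_b=[g^\circ]_b$. The summands
$$
Z_b=[u]_b\big([g]_b+[\varepsilon]_b\big)
$$
are therefore independent with mean $\int u^\circ g$, and $A(u)$ is conditionally unbiased. Expanding the fourth moment shows that, conditionally,
$$
E\big([u]_b^2[g]_b^2\big)\le3\|u^\circ\|^2\|g^\circ\|^2+\int(u^\circ g^\circ)^2.
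$$
Taking expectations and using (A.2), we obtain
$$
EZ_b^2\le C\|u\|^2(\mathcal E+\Lambda\ell^{-2r}), \tag{A.4}
$$
which proves (A.3).

Scaling and Taylor's formula give the usual bounds
$$
\|W\|^2\le Ch^{-d-2|\nu|},\qquad \Big|\int Wm^\circ-m_\nu\Big|\le Ch^{\beta-|\nu|},
$$
$$
\|K_D(x,\cdot)\|^2\le CD,\qquad\Big|\int K_D(x,\cdot)m^\circ-m^\circ(x)\Big|\le CD^{-\beta/d}.
$$
For $r=0$, use $A(W)$ with $\ell=2$, $\widetilde m=0$ and $h=n^{-1/(2\beta+d)}$. Its risk is at most $C\Lambda n^{-\alpha}$.

In Steps 3 and 4, let $r\ge1$ and $h=(n\ell^{2r-1})^{-1/(2\beta+d)}$.

STEP 3: For Algorithm I, take
$$
D\asymp\max\big\{1,\ \Lambda^{-2}\min(S,n^{rd/(\beta+rd)})\big\},\qquad \ell\asymp D^{\beta/(rd)}.
$$
Let $\mathcal E_k$ be the value of $\mathcal E$ after $k$ stages of $B_0$ blocks each. Then $\mathcal E_0\le4$, and (A.3) gives
$$
\mathcal E_{k+1}\le CD^{-2\beta/d}+\frac{CD}{B_0}(\mathcal E_k+\Lambda\ell^{-2r}).
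$$
Choose $B_0\asymp D$ so that the coefficient of $\mathcal E_k$ is at most $1/2$. After $O(\log n)$ stages we have $\mathcal E_k\le C\Lambda\ell^{-2r}$.

These stages use $O(D\ell\log n)=o(n)$ observations, so $B\asymp n/\ell$ blocks remain. By (A.3), the risk of $A(W)$ is at most
$$
Ch^{2(\beta-|\nu|)}+\frac{C\Lambda}{n\ell^{2r-1}h^{d+2|\nu|}}\le C\Lambda\rho_n(\ell). \tag{A.5}
$$

STEP 4: For Algorithm II, take
$$
\ell\asymp\max\{1,\Lambda^{-2}\min(S,n^\kappa)\},\qquad J\ell\asymp\ell^{r(2\beta+d)/\beta},\qquad D\asymp(J\ell)^{d/(2\beta+d)}.
$$
By (A.3) with blocks of length two, the pilot of each cycle satisfies
$$
\mathcal E\le C\Lambda(J\ell)^{-2\beta/(2\beta+d)}\le C\Lambda\ell^{-2r}.
$$
The definition of $\kappa$ gives $J\ell\le Cn^{d/(2\beta+d)}\le Ch^{-d}$. Hence $J_0\ge cJ$, and the number of cycles is of order $n/(J\ell)$.

The second term of (2.4) equals $J_0^{-1}\sum_{b\le J}I_bZ_b$, where $u=W$ and $I_b$ indicates that no earlier block of the cycle has a design point in $Q$. Given the errors and the pilot, $I_b$ is independent of $Z_b$, and $\sum_bEI_b=J_0$. So (2.4) is conditionally unbiased for $\int Wm^\circ$.

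At most one product $I_bZ_b$ is nonzero. The variance of (2.4) is therefore at most $J_0^{-2}\sum_bEZ_b^2$. Given the errors, the cycles are independent. Together with (A.4), this gives (A.5) again.

STEP 5: It remains to count bits. Truncate the final estimate to $[-2,2]$, which cannot increase its error. Except on an event of negligible probability, $\max_t|Y_t|\le n$.

Within a stage, each computed quantity is a sum of $n^{O(1)}$ products of boundedly many factors, and it is affine in the coefficients of the previous pilot. A stage therefore multiplies magnitudes and rounding errors by at most $n^{O(1)}$. There are $O(\log n)$ stages. Fixed-point registers of $C\log^2n$ bits thus reproduce the exact output to within any prescribed power of $1/n$. In Algorithm II, each stored design point is kept to this precision, together with the index of its cell in the partition.

With the above choices of $D$ and $\ell$, and with $S\ge\log^3n$, the registers occupy at most $S$ bits for large $n$. Substituting the values of $\ell$ in (A.5) completes the proof. ∎

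### A.3 Two lemmas

We use the following published results.

**Theorem A.1** (Rudelson and Vershynin, 2013, Corollary 3.1). *Let $\xi\in\mathbb R^D$ have independent centred coordinates with unit variances and subgaussian norms at most $K$. For every linear subspace $V$ and every $x\ge0$,*
$$
P\big(|\operatorname{dist}(\xi,V)-(D-\dim V)^{1/2}|>x\big)\le2\exp(-cx^2/K^4),
$$
*where $c$ is an absolute constant.*

**Theorem A.2** (Akhiezer and Bernstein; see Boas, 1954, Sections 7.5 and 11.1). *Let $g$ be entire, of exponential type at most $\Omega$, and bounded on $\mathbb R$. Then $\sup_{\mathbb R}|g'|\le\Omega\sup_{\mathbb R}|g|$. If also $g\ge0$ on $\mathbb R$, then $g=|a|^2$ on $\mathbb R$ for an entire function $a$ of exponential type at most $\Omega/2$.*

For a matrix $U$, put $\|U\|_\infty=\max_a\sum_b|U_{ab}|$. This norm is submultiplicative.

**Lemma A.1.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $\sigma$ be uniform on $\{-1,1\}^I$, where $I$ is finite. Let $I_1,\dots,I_D$ be disjoint subsets of $I$, and define $N(\sigma)\in\mathbb R^D$ by*
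$$
N_j(\sigma)=\sum_{t\in I_j}a_t\sigma_t,\qquad\text{where }\ \sum_{t\in I_j}a_t^2\ge\frac{32}D\ \text{ for every }j.
$$
*Let $F:\{0,1\}^S\times\{-1,1\}^I\to\{0,1\}^S$ be any map, and put*
$$
U_{ab}(\zeta)=E_\sigma\big[1\{F(a,\sigma)=b\}\,e^{i\zeta^\top N(\sigma)}\big].
$$
*If $S\ge1$, $D\ge C_1S$ and $\zeta$ is standard normal in $\mathbb R^D$, then*
$$
P(\|U(\zeta)\|_\infty>0.95)\le e^{-c_1D}.
$$

*Proof.* Fix a set $\mathcal A\subset\{-1,1\}^I$ of probability at least $2^{-S}/20$, and put
$$
\phi(\zeta)=E\big[e^{i\zeta^\top N(\sigma)}\mid\sigma\in\mathcal A\big].
$$
Let $k=\lfloor D/2\rfloor$. For $i\le k$, let $\Delta_i=N^{(i)}-\bar N^{(i)}$, where the $2k$ vectors are independent copies of $N(\sigma)$ conditioned on $\mathcal A$. The $\Delta_i$ are symmetric. With independent uniform signs $\tau_i$, we therefore have
$$
E_\zeta|\phi(\zeta)|^{2k}=E\exp\Big(-\tfrac12\Big|\sum_{i\le k}\tau_i\Delta_i\Big|^2\Big).
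$$

Let $d_i$ be the distance from $\Delta_i$ to the span of $\Delta_1,\dots,\Delta_{i-1}$. If $d_i>0$, the coordinate of $\sum_j\tau_j\Delta_j$ along the $i$-th Gram–Schmidt direction is $\tau_id_i$ plus a term involving only $\tau_{i+1},\dots,\tau_k$. For at least one value of $\tau_i$, its modulus is at least $d_i$. Averaging successively over $\tau_1,\tau_2,\dots$ gives
$$
E_\zeta|\phi(\zeta)|^{2k}\le E\prod_{i\le k}\frac{1+e^{-d_i^2/2}}2. \tag{A.6}
$$

Without conditioning, the coordinates of $N(\sigma)$ are independent Rademacher sums with variances at least $32/D$. After standardization their subgaussian norms are bounded by an absolute constant. For every subspace $V$ with $\dim V\le D/2$, Theorem A.1 applied to the standardized vector gives
$$
P\big(\operatorname{dist}(N(\sigma),V)^2<8\big)\le2e^{-cD}.
$$
Conditionally on $\mathcal A$, this probability is at most $40\cdot2^Se^{-cD}\le0.1$, if $C_1$ is large.

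Apply this with $V=\operatorname{span}(\Delta_1,\dots,\Delta_{i-1},\bar N^{(i)})$, for which $d_i\ge\operatorname{dist}(N^{(i)},V)$. Given $\Delta_1,\dots,\Delta_{i-1}$, the $i$-th factor in (A.6) has mean at most $(1+e^{-4}+0.1)/2<0.56$. By Markov's inequality,
$$
P(|\phi(\zeta)|>0.9)\le(0.56/0.81)^k\le0.7^k.
$$

There are at most $4^S$ sets of the form $\{\sigma:F(a,\sigma)=b\}$. Outside an event of probability $4^S0.7^k\le e^{-c_1D}$, all those of probability at least $2^{-S}/20$ have $|\phi(\zeta)|\le0.9$. The others contribute at most $1/20$ to each row sum. ∎

Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. It is at most the $L^1$ distance, also for nonnegative measures of any finite mass.

**Lemma A.2.** *Let $g_b$ be finitely many entire functions of exponential type at most $\Omega$. Suppose that $g_b\ge0$ and $\sum_bg_b\le3$ on $\mathbb R$. Then, for real $x$,*
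$$
\sum_b\big(\sqrt{g_b(x)}-\sqrt{g_b(0)}\big)^2\le\Omega^2x^2.
$$

*Proof.* Write $g_b=|a_b|^2$ as in Theorem A.2. For any complex unit vector $(z_b)$, the function $\sum_bz_ba_b$ has type at most $\Omega/2$ and is bounded by $\sqrt3$ on $\mathbb R$. Its derivative on $\mathbb R$ is therefore bounded by $\sqrt3\,\Omega/2$. Hence $\sum_b|a_b(x)-a_b(0)|^2\le3\Omega^2x^2/4$, which implies the claim. ∎

### A.4 Proof of Theorem 4.1

Fix a smooth function $\psi_0$ supported in $(-1/2,1/2)^d$, with $\int\psi_0=0$ and $\partial^\nu\psi_0(0)\ne0$. Scale it so that
$$
\psi(x)=h^\beta\psi_0\big((x-x_0)/h\big)
$$
belongs to $\frac12\mathcal F$ for all small $h$. If $\vec\psi$ is the vector of values of $\psi$ at independent design points, then for every fixed matrix $G$,
$$
E\,\vec\psi^{\,\top}G\vec\psi=\|\psi\|^2\operatorname{tr}G,\qquad \|\psi\|^2\le Ch^{2\beta+d}. \tag{A.7}
$$

We use Le Cam's two-point inequality in the following form. If two laws at Hellinger distance $\mathsf H$ have targets differing by $\Delta$, the average of the two mean squared errors of any estimator is at least
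$$
\Delta^2(1-\mathsf H)/4. \tag{A.8}
$$

If $r=0$, compare $m=0$ with $m=\psi$. Given the design, $\mathsf H^2\le\vec\psi^{\,\top}\Gamma_n^{-1}\vec\psi/4$, which has mean at most $C\Lambda nh^{2\beta+d}$. Taking $h^{2\beta+d}=1/(n\Lambda^2)$ proves (i). From now on $r\ge1$.

STEP 1: We prove that $R_n(\infty)\ge\Lambda^{-C}\rho_n(\ell_n^*)$.

Let $h=n^{-r/(\beta+rd)}$. Take $D\asymp h^{-d}$ disjoint cubes of side $h$ in $[0,1]^d$, one of them centred at $x_0$. Let $\psi_1,\dots,\psi_D$ be the translates of $\psi$ to these cubes. Put the prior $m=\Lambda^{-1}\sum_j\zeta_j\psi_j$, with $\zeta$ standard normal. With $\Phi=(\psi_j(X_t))_{t,j}$, the posterior covariance of $\zeta$ is $(I+G)^{-1}$, where
$$
G=\Lambda^{-2}\Phi^\top\Gamma_n^{-1}\Phi\preceq\Lambda^{-1}\Phi^\top T_n^{-1}\Phi.
$$

By (A.1), we can write $T_n^{-1}=A_1+A_2$ with both terms nonnegative definite, $\operatorname{rank}A_1\le D/4$ and $\operatorname{tr}A_2\le Cn^{2r}D^{1-2r}$. By (A.7),
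$$
E\operatorname{tr}(\Phi^\top A_2\Phi)\le Ch^{2\beta}n^{2r}D^{1-2r}\le CD.
$$
Apply $(I+G)^{-1}\succeq I-G$ on the kernel of $\Phi^\top A_1\Phi$, which has dimension at least $3D/4$. This gives
$$
E\operatorname{tr}(I+G)^{-1}\ge 3D/4-CD/\Lambda\ge D/2.
$$

The columns of $\Phi$ are exchangeable, so each $\zeta_j$ has Bayes risk at least $1/2$. The Bayes risk for $m_\nu$ is thus at least $c\Lambda^{-2}h^{2(\beta-|\nu|)}=c\Lambda^{-2}\rho_n(\ell_n^*)$.

If $\max_j|\zeta_j|\le\Lambda^{1/2}$, then $m\in\mathcal F$ for large $n$. Estimators may be assumed to take values in $[-2,2]$, so the complementary event makes a negligible contribution to the risk. This proves the claim.

STEP 2: It remains to treat $S^\gamma\le\ell_n^*$. Increasing $S$ to $\Lambda$ if necessary changes the asserted bound only by a power of $\Lambda$. We may therefore assume that $S\ge\Lambda$.

Let $D$ be the smallest $d$-th power of an integer with $D\ge C_1S$, and put
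$$
\ell=\lceil\Lambda D^\gamma\rceil,\qquad L=\Lambda\ell,\qquad \delta=\Lambda^{-3/2}L^{-r},\qquad\Omega=\Lambda^r/\delta.
$$
Then $L\le\Lambda^CS^\gamma\le n$. Divide time into *blocks* of length $L$, each consisting of $\Lambda$ *segments* of length $\ell$. By appending observations that the estimator ignores, we may assume that the sample size is a multiple $n'\le2n$ of $L$.

Fix a closed cube in $[0,1]^d$ that does not contain $x_0$, and split it into $D$ equal cells. Let $\varphi_1,\dots,\varphi_D$ be copies, rescaled to these cells, of a fixed smooth nonzero function that is bounded by one, supported inside its cell, and odd about the centre of the cell. With $\zeta$ standard normal in $\mathbb R^D$, put
$$
g_\zeta=\delta\sum_j\zeta_j\varphi_j.
$$
We compare $m=g_\zeta$ with $m=g_\zeta+\psi$, where $h\to0$ is chosen in Step 6. The two targets differ by $ch^{\beta-|\nu|}$.

The event $\mathcal Z=\{\max_j|\zeta_j|\le\Lambda^{1/2}\}$ fails with negligible probability. On $\mathcal Z$,
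$$
\sup|g_\zeta|\le\Lambda^{-1}L^{-r}\le\Lambda^{-1}D^{-\beta/d}, \tag{A.9}
$$
so both functions belong to $\mathcal F$ for large $n$.

STEP 3: We make the blocks conditionally independent.

Let $B_\Theta$ be the $L\times(L-q)$ matrix whose columns are the shifts of $(\theta_0,\dots,\theta_q)^\top$ that fit inside a block. Put $\Sigma=B_\Theta B_\Theta^\top/(2\Lambda)$. Its kernel is the $q$-dimensional space
$$
\mathcal K=\Big\{\omega\in\mathbb R^L:\ \sum_j\theta_j\omega_{t+j}=0\ \text{ for }1\le t\le L-q\Big\}.
$$
Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and let $\Sigma^+$ be the Moore–Penrose inverse of $\Sigma$. Since $B_\Theta^\top B_\Theta=T_{L-q}$, (A.1) gives
$$
\operatorname{tr}\Sigma^+\le C\Lambda L^{2r}. \tag{A.10}
$$

The matrix $T_{n'}$ dominates the block diagonal matrix with blocks $B_\Theta B_\Theta^\top$, as is seen by discarding the innovations that affect times outside a single block. It also dominates $cn^{-2r}I$, by (A.1). Hence, with $\eta=n^{-r-1}$, (3.2) shows that $\Gamma_{n'}$ dominates the block diagonal matrix with blocks $\Sigma+\eta^2\Pi$. We can therefore write
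$$
\varepsilon=\varepsilon'+\varepsilon'',
$$
where the two terms are independent and the blocks of $\varepsilon'$ are independent $N(0,\Sigma+\eta^2\Pi)$ vectors.

Next, generate the design from independent uniform points $X_t^0$ and independent uniform signs $\sigma_t$. If $X_t^0$ lies in one of the $D$ cells and $\sigma_t=-1$, let $X_t$ be its reflection through the centre of that cell. Otherwise let $X_t=X_t^0$. Then (A1) holds, and
$$
g_\zeta(X_t)=\sigma_tg_\zeta(X_t^0)=:\xi_t,\qquad \psi(X_t)=\psi(X_t^0).
$$

Condition on $\zeta$, on all the $X_t^0$, on $\varepsilon''$ and on the seed of the estimator. These have the same law under both hypotheses. Within a block, the estimator maps its initial state $a$ to a state $F(a,\sigma,y)$, where $y=Y-\varepsilon''\in\mathbb R^L$. The map $F$ does not depend on $\zeta$. For fixed $y$, it is a composition of $\Lambda$ maps of the state, each involving only the signs of one segment.

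For $v\in\mathbb R^L$, put
$$
P_{ab}(v)=P\big(F(a,\sigma,\xi+v+\varepsilon')=b\big).
$$
The states at the ends of the blocks form a Markov chain. Its transition matrix over the given block is $P(0)$ under the first hypothesis and $P(\vec\psi)$ under the second.

STEP 4: We show that there is an event $\mathcal X$, depending only on the $X_t^0$ and failing with negligible probability, on which
$$
\sum_{t\in I}\omega_t^2\varphi_j(X_t^0)^2\ge\frac{c\,\Lambda^{1-2r}}{D}\,|\omega|^2 \tag{A.11}
$$
for every segment $I$ of every block, every $j$ and every $\omega\in\mathcal K$.

Let $I=\{t_0+1,\dots,t_0+\ell\}$. The complexification of $\mathcal K$ has the basis
$$
\big((t-t_0)/\ell\big)^k\mu^{t-t_0},
$$
where $\mu$ is a root of $\Theta$ and $k$ is less than its multiplicity. The Gram matrix of this basis on $I$, divided by $\ell$, does not depend on $t_0$. As $\ell\to\infty$, it converges to a block diagonal matrix of Hilbert matrices, which is nonsingular. The basis sequences are bounded by one on $I$, and by $\Lambda^{r-1}$ on the whole block. Therefore, for $\omega\in\mathcal K$,
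$$
\max_{t\in I}\omega_t^2\le\frac C\ell\sum_{t\in I}\omega_t^2,\qquad |\omega|^2\le C\Lambda^{2r-1}\sum_{t\in I}\omega_t^2. \tag{A.12}
$$

Write the left side of (A.11) as a quadratic form in a basis of $\mathcal K$ that is orthonormal on $I$. Its $q\times q$ matrix has mean $(c_0/D)I_q$, where $c_0=D\|\varphi_j\|^2$ is a fixed positive constant. By (A.12), each entry is a sum of independent terms bounded by $C/\ell$, with total variance at most $C/(\ell D)$.

By Bernstein's exponential inequality, an entry deviates from its mean by more than $c_0/(2qD)$ with probability at most $2e^{-c\ell/D}\le2e^{-c\Lambda}$. A union bound and the second inequality in (A.12) prove (A.11).

STEP 5: Fix a block, and fix the conditioning variables other than $\zeta$, with $\mathcal X$ holding. We prove that there is a quantity $\epsilon(\zeta)\ge0$, with $E_\zeta[1_{\mathcal Z}\,\epsilon(\zeta)]$ negligible uniformly in the fixed variables, such that on $\mathcal Z$
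$$
\max_a\mathsf H^2\big(P_{a\cdot}(0),P_{a\cdot}(v)\big)\le C\Omega^2|v|^2+\epsilon(\zeta)
\qquad\text{for }v\in\mathcal K,\ |v|\le\sqrt L. \tag{A.13}
$$

Write $y=y_1+u$, with $y_1\in\mathcal K^\perp$ and $u\in\mathcal K$. Given $\sigma$, and for a shift $v\in\mathcal K$, the density of $(y_1,u)$ with respect to $N(0,\Sigma)\otimes du$ is
$$
\exp\big(y_1^\top\Sigma^+\xi-\tfrac12\xi^\top\Sigma^+\xi\big)\,
\frac1{(2\pi)^q}\int_{\mathcal K}e^{i\omega^\top(\xi+v-u)-\eta^2|\omega|^2/2}\,d\omega .
$$
The first factor equals $E_{y_2}\,e^{z^\top\xi}$, where $y_2\sim N(0,\Sigma)$ and $z=\Sigma^+(y_1+iy_2)$.

Let $\widetilde P_{ab}(v)$ be the probability defining $P_{ab}(v)$ with the additional restriction $|u|\le n$. Then
$$
\widetilde P_{ab}(v)=\frac1{(2\pi)^q}\int_{|u|\le n}\int_{\mathcal K}e^{i\omega^\top(v-u)-\eta^2|\omega|^2/2}\,E_{y_1,y_2}U_{ab}\;d\omega\,du, \tag{A.14}
$$
where $y_1$ and $y_2$ are now independent $N(0,\Sigma)$ vectors, independent of $\zeta$, and
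$$
U_{ab}=E_\sigma\big[1\{F(a,\sigma,y_1+u)=b\}\,e^{(z+i\omega)^\top\xi}\big].
$$
On $\mathcal Z$ we have $|\xi|\le\sqrt L$. So $\sum_b|P_{ab}(v)-\widetilde P_{ab}(v)|$ is negligible when $|v|\le\sqrt L$.

The signs of different segments are independent, and the exponent is a sum over segments. Hence
$$
U=U^{(1)}\cdots U^{(\Lambda)},
$$
where $U^{(k)}$ is the analogous matrix for the $k$-th segment. Let $U_0^{(k)}$ be obtained from $U^{(k)}$ by deleting $z$ from the exponent.

Suppose that $|\omega|>\Omega$. For a segment $I$, let $I_j$ be the set of $t\in I$ with $X_t^0$ in the $j$-th cell, and put $a_t=\delta\omega_t\varphi_j(X_t^0)$ for $t\in I_j$. In the notation of Lemma A.1,
$$
\sum_{t\in I}\omega_t\xi_t=\zeta^\top N(\sigma).
$$
By (A.11), $\sum_{t\in I_j}a_t^2\ge c\Lambda/D\ge32/D$. For each fixed $(y_1,u,\omega)$, Lemma A.1 therefore gives
$$
P_\zeta\big(\max_k\|U_0^{(k)}\|_\infty>0.95\big)\le\Lambda e^{-c_1D}. \tag{A.15}
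$$
This is negligible, because $D\ge C_1\Lambda$.

To restore $z$, put $s=\Lambda^{-1}L^{-r}|z|$. By (A.9), on $\mathcal Z$ every partial sum $V$ of $\sum_tz_t\xi_t$ is a Rademacher sum with
$$
E_\sigma|V|^2\le s^2,\qquad E_\sigma e^{x\operatorname{Re}V}\le e^{x^2s^2/2}\quad(x\in\mathbb R).
$$
In particular, $\|U\|_\infty\le e^{s^2/2}$. Since $|e^V-1|\le|V|\max(1,e^{\operatorname{Re}V})$, we also have, when $s\le0.005$,
$$
\|U^{(k)}-U_0^{(k)}\|_\infty\le s(1+e^{2s^2})^{1/2}\le0.01.
$$

By (A.10), $s^2$ is a nonnegative Gaussian quadratic form with mean at most $C/\Lambda$. Thus $Ee^{c\Lambda s^2}\le2$, and $E[e^{s^2/2};\,s>0.005]$ is negligible. Combining these bounds with (A.15), we find that
$$
E_\zeta\big[1_{\mathcal Z}E_{y_1,y_2}\|U\|_\infty\big]\le0.96^\Lambda+2\Lambda e^{-c_1D}+E[e^{s^2/2};\,s>0.005] \tag{A.16}
$$
is negligible, uniformly in $u$ and in $|\omega|>\Omega$.

Let $P^{\rm low}_{ab}(v)$ be the part of (A.14) coming from $|\omega|\le\Omega$. It is real, by the symmetry $\omega\mapsto-\omega$. For all $v\in\mathcal K$, the remaining part is bounded in modulus by
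$$
\epsilon_{ab}=\frac1{(2\pi)^q}\int_{|u|\le n}\int_{|\omega|>\Omega}e^{-\eta^2|\omega|^2/2}\,E_{y_1,y_2}|U_{ab}|\;d\omega\,du .
$$
Put $\bar\epsilon=\max_a\sum_b\epsilon_{ab}$. The integrations over $u$ and $\omega$ cost a factor at most $C(n/\eta)^q$, which is a fixed power of $n$. By (A.16), $E_\zeta[1_{\mathcal Z}\bar\epsilon]$ is negligible.

Suppose that $\bar\epsilon\le1$. Fix $a$ and $v\ne0$, and define
$$
g_b(x)=P^{\rm low}_{ab}(xv/|v|)+\epsilon_{ab}.
$$
Each $g_b$ is the Fourier transform of a finite measure on $[-\Omega,\Omega]$, so it is entire of exponential type at most $\Omega$. For all real $x$,
$$
0\le\widetilde P_{ab}(xv/|v|)\le g_b(x)\le\widetilde P_{ab}(xv/|v|)+2\epsilon_{ab}.
$$
In particular $\sum_bg_b\le3$, and Lemma A.2 applies at $x=|v|$. The triangle inequality for $\mathsf H$ now gives (A.13), with $\epsilon(\zeta)$ equal to $C\bar\epsilon$ plus a negligible constant. If $\bar\epsilon>1$, this bound is trivial.

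STEP 6: Within a block, pass from the shift $0$ to $\Pi\vec\psi$, and then to $\vec\psi$. The first change is covered by (A.13), since $|\Pi\vec\psi|\le\sqrt L$. The second is a shift within the range of $\Sigma$. Its squared Hellinger cost is at most $\vec\psi^{\,\top}\Sigma^+\vec\psi/4$, even if $\sigma$ and $y$ are observed. Thus, on $\mathcal X\cap\mathcal Z$,
$$
\max_a\mathsf H^2\big(P_{a\cdot}(0),P_{a\cdot}(\vec\psi)\big)\le C\,\vec\psi^{\,\top}(\Omega^2\Pi+\Sigma^+)\vec\psi+2\epsilon(\zeta). \tag{A.17}
$$

For two Markov chains with the same initial state, the Hellinger affinity of the path laws is at least the product, over the steps, of the smallest affinity between corresponding rows. The squared distance $\mathsf H_n^2$ between the two conditional laws of the final state is therefore at most the sum of (A.17) over the blocks. By (A.7) and (A.10), and since $\operatorname{tr}\Pi=q$ and $\Omega^2=\Lambda^{2r+3}L^{2r}$,
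$$
E\big[1_{\mathcal X\cap\mathcal Z}\,\mathsf H_n^2\big]\le C\Lambda^{2r+3}\,nL^{2r-1}h^{2\beta+d}+o(1).
$$

Choose $h^{2\beta+d}=(\Lambda^{2r+4}nL^{2r-1})^{-1}$, so that the right side tends to zero. Apply (A.8) conditionally and average over $\mathcal X\cap\mathcal Z$, whose probability tends to one. This gives
$$
R_n(S)\ge c\,h^{2(\beta-|\nu|)}\ge\Lambda^{-C}\rho_n(L).
$$
Since $L\le\Lambda^CS^\gamma$, this bound and Step 1 prove (ii). ∎
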